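# Cryptographic Hardness of Classification in Gaussian Mixtures with Local Feature Relevance, and a Spectral Dichotomy at a Common Activation Rate

Claude

*Autonomous unpublished manuscript*

In the full-covariance Gaussian mixture with local feature relevance of Toussile and Fotso, the Bayes rule sums over $2^J$ hidden activation profiles. We ask whether an efficient rule can replace this sum. We take known parameters, equiprobable clusters and a standard Gaussian background, and let all relevant features share an arbitrary fixed activation rate in $(0,1)$. Assuming the hardness of learning with errors, we construct two clusters with a common covariance matrix whose Bayes error is at most $\exp(-J^c)$, while every polynomial-time classifier has error at least $1/2-J^{-c}$. Errors are averaged over the construction and over data drawn from the model itself. The obstruction extends to clustering, likelihood approximation and posterior sampling of profiles. When the cluster spectra are bounded above and below, we show unconditionally that a quadratic rule in trigonometric features attains a fixed power of the Bayes error. Assuming the hardness of sparse parity with noise, this condition is sharp: an efficient rule can be consistent whenever the Bayes rule is if and only if the spectral bound does not diverge with $J$.

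**Keywords:** Gaussian Mixture Models, Local Feature Relevance, Bayes Classification, Cellwise Contamination, Learning with Errors, Statistical–Computational Gap.

## 1 Introduction

Model-based clustering has two stages: fitting a mixture, and allocating observations by Bayes' rule. For Gaussian mixtures the second stage is elementary. It remains so when features are relevant only locally, provided that they are independent within clusters, because the likelihood then factorizes (Law et al., 2004; Li et al., 2009).

Toussile and Fotso (2026) combine local relevance with full covariances in their FC-GMM-LFR model. Each observation has a hidden binary profile. Its active coordinates follow the Gaussian law of the cluster, and the others follow a common background. The cluster density becomes a sum of $2^J$ terms, and their procedure is designed around this obstacle: for large supports, the sum is replaced by one profile found by coordinate ascent. Similar searches over patterns of cells are used in robust statistics (Raymaekers and Rousseeuw, 2024; Zaccaria et al., 2025). Indeed, one cluster of FC-GMM-LFR is an instance of the independent contamination model of Alqallaf et al. (2009). The question behind these methods is whether some efficient substitute for the sum retains the accuracy that the model offers.

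Existing lower bounds belong to three families, none of which answers it.

The first concerns unknown parameters. Learning Gaussian mixtures with many components is hard under lattice assumptions (Bruna et al., 2021), and Even (2026) gives low-degree lower bounds for clustering with missing entries. In both settings, allocation is easy once the parameters are known.

The second concerns inference on worst-case inputs (Dagum and Luby, 1993; Sontag and Roy, 2011). It leaves open what happens on observations that the model is likely to produce.

The third is the closest to this paper. Gupte et al. (2024) derive average-case hardness of sparse linear regression from lattice problems. Gupta et al. (2024) prove that posterior sampling can be hard on typical data, using a prior that stores a one-way function in the phases of discretized Gaussians. FC-GMM-LFR offers no such freedom of design. Its profiles are independent coin flips, and at a fixed activation rate only means and covariances can be chosen.

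In this paper, we show that this freedom already suffices. We work with known parameters, equal weights, a standard Gaussian background, and one activation rate $\gamma\in(0,1)$ for all relevant features.

- Under the learning with errors assumption, there are pairs of clusters that the Bayes rule separates almost perfectly, and on which efficient classifiers do asymptotically no better than a coin.
- Under a sparse parity assumption, such a gap appears as soon as the largest eigenvalue of the covariance may diverge, however slowly.
- If the eigenvalues are bounded above and below, an explicit efficient rule attains a fixed power of the Bayes error.

The hard clusters share their covariance matrix. Linear discriminant analysis would therefore be optimal if the profile were observed, or if $\gamma$ were equal to one.

The key step turns a non-identifiability noted by Toussile and Fotso into a computing device. An active cell whose conditional law is close to the background cannot be told from an inactive one. We arrange correlations so that this ambiguity leaves a Gaussian variable uncertain by almost exactly an integer. The data then reveal chosen linear forms modulo one, and almost nothing else about them. Noisy linear equations modulo one are the basic hard problem of lattice cryptography.

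Section 2 gives the setting and the main results. Section 3 presents the modular construction, and Section 4 the efficient rule. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Classification under Local Feature Relevance

### 2.1 Notation

We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The standard normal density is $\phi$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A rational number $\gamma\in(0,1)$ is fixed throughout, and all constants may depend on it.

### 2.2 Generative Model and Efficient Classifiers

A label $z$ is uniform on $\{1,\dots,K\}$. Given $z=k$, draw independently $x\sim\mathcal N_J(\mu_k,\Sigma_k)$, $w\sim\mathcal N_J(0,I)$ and $s_j\sim\mathrm{Bernoulli}(\gamma_{k,j})$. The observation is

$$y_j=s_jx_j+(1-s_j)w_j,\qquad j=1,\dots,J. \tag{1}$$

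This is FC-GMM-LFR with a standardized diagonal background. We write $p_k$ for the density of $y$ in cluster $k$. For $\kappa\ge1$, let $\Theta_J(\kappa)$ be the set of parameters $\theta$ such that

$$\gamma_{k,j}\in\{0,\gamma\},\qquad \kappa^{-1}I\preceq\Sigma_k\preceq\kappa I .$$

The supports may depend on the cluster, and the means are unrestricted.

A classifier $\mathcal C$ receives both $\theta$ and $y$. Its error is $R(\mathcal C,\theta)=\mathbb P(\mathcal C(\theta,y)\ne z)$, and the Bayes error is $R^*(\theta)$. It is *efficient* if it is a randomized polynomial-time algorithm. Since it knows $\theta$, it can simulate its own labelled training data, including the profiles.

Parameters are rational, and algorithms read polynomially many bits of $y$. As is customary, reductions are described in real arithmetic. They use only explicit densities and rejection sampling, so polynomial precision reproduces the laws of their rounded outputs up to negligible total variation.

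### 2.3 Computational Assumptions

The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

**Assumption 2.1** (Learning with Errors). *Let $q$ be the least prime at least $d$, and let $\alpha=10^{-3}$. Draw $A\in\{0,\dots,q-1\}^{(d^2+1)\times d}$ and $b\in\{0,\dots,q-1\}^d$ uniformly, and let $\zeta$ be standard Gaussian. Polynomial-size circuits have advantage $d^{-\omega(1)}$ between $(A,\,Ab/q+\alpha\zeta\bmod1)$ and $(A,W)$, where $W$ is independent and uniform on $\mathbb T^{d^2+1}$.*

This holds unless polynomial-size quantum circuits can approximate the shortest independent vectors problem, in the worst case, within a factor $\tilde O(d)$ (Regev, 2009; Peikert et al., 2017).

**Assumption 2.2** (Sparse Parity with Noise). *Fix any integer $C\ge1$ and any $p\in(0,1/2)$. Draw $b\in\{0,1\}^d$ uniformly, and then $Cd$ independent equations*

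$$(j_1,j_2,j_3,\ b_{j_1}\oplus b_{j_2}\oplus b_{j_3}\oplus e),$$

*with independent uniform indices and $e\sim\mathrm{Bernoulli}(p)$. Polynomial-size circuits have advantage $o(1)$ between this system and one with independent uniform right-hand sides.*

Assumptions of this form go back to Feige (2002) and Alekhnovich (2003); see also Applebaum et al. (2010). Known efficient tests need about $d^{3/2}$ equations, whereas only linearly many are allowed here.

### 2.4 Main Results

A *homoscedastic ensemble* is a sequence of random parameters $\theta_J$, samplable in time polynomial in $J$, with $K=2$ and $\Sigma_1=\Sigma_2\succeq I$. The expectations below are over $\theta_J$.

**Theorem 2.3** (Hardness under a Polynomial Spectral Bound). *Suppose that Assumption 2.1 holds. For every $\eta>0$, there are $c>0$ and a homoscedastic ensemble $\theta_J\in\Theta_J(J^\eta)$ such that, for every efficient classifier $\mathcal C$ and all large $J$,*

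$$\mathbb E\,R^*(\theta_J)\le\exp(-J^c),\qquad \mathbb E\,R(\mathcal C,\theta_J)\ge\tfrac12-J^{-c}.$$

**Corollary 2.4** (Clustering, Likelihood and Profile Sampling). *Under Assumption 2.1, draw $\theta_J$ from this ensemble and draw data from the model. Every efficient algorithm, even if given $\theta_J$, is subject to the following limits for large $J$.*

*(i) Its partition of $n\ge2$ observations, with $n$ polynomial in $J$, has expected Rand index at most $1/2+J^{-c}$. The Bayes rule labels all $n$ observations correctly with probability tending to one.*

*(ii) It cannot compute both $\log p_1(y)$ and $\log p_2(y)$ within $J^c/4$ with probability at least $2/3$.*

*(iii) It cannot sample from the posterior law of the profile $s$ given $y$ with expected total variation error at most $1/3$.*

The next result removes all growth of the spectrum with the dimension.

**Theorem 2.5** (Hardness under a Dimension-Free Spectral Bound). *Suppose that Assumption 2.2 holds. For every $\varepsilon\in(0,1/2)$, there are a constant $\kappa$ and a homoscedastic ensemble $\theta_J\in\Theta_J(\kappa)$ such that, for every efficient classifier $\mathcal C$ and all large $J$,*

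$$\mathbb E\,R^*(\theta_J)\le\varepsilon,\qquad \mathbb E\,R(\mathcal C,\theta_J)\ge\tfrac12-\varepsilon.$$

*Moreover, $\mu_1$ and $\mu_2$ differ in a number of coordinates that does not depend on $J$.*

These three results are proved in Appendix B. By Theorem 2.5, the Bayes error itself can be out of reach under a fixed spectral bound. A fixed power of it is always attainable.

**Theorem 2.6** (An Efficient Rule under a Bounded Spectrum). *There is an efficient classifier $\mathcal C_0$ with the following property. For every $\kappa\ge1$ there is $c=c(\gamma,\kappa)>0$ such that, for all $J$, $K$ and $\theta\in\Theta_J(\kappa)$,*

$$R(\mathcal C_0,\theta)\le 8K^2\,R^*(\theta)^{c}.$$

**Theorem 2.7** (Spectral Dichotomy). *Let $K=2$, and let $\kappa_J\ge1$ be non-decreasing.*

*(i) If $\kappa_J$ is bounded, then $R(\mathcal C_0,\theta_J)\to0$ along every sequence $\theta_J\in\Theta_J(\kappa_J)$ with $R^*(\theta_J)\to0$.*

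*(ii) If $\kappa_J\to\infty$ and Assumption 2.2 holds, then for every efficient classifier $\mathcal C$ there is a sequence $\theta_J\in\Theta_J(\kappa_J)$ with $R^*(\theta_J)\to0$ and $\liminf R(\mathcal C,\theta_J)\ge1/2$.*

Both theorems are proved in Appendix C.

## 3 Modular Arithmetic from Hidden Activation Profiles

### 3.1 Probes and Units

Let $f$ be a standard Gaussian vector of factors. If $\Sigma=I+\Lambda\Lambda^\top$ and all rates equal $\gamma$, a cluster of model (1) can be written as

$$y_j=s_j\,(\mu+\Lambda f)_j+\xi_j, \tag{2}$$

with independent standard normal $\xi_j$. Indeed, (1) and (2) give the same Gaussian law conditionally on $s$.

A *probe of length $\ell$* of a variable $X$ is a group of $\ell$ cells $s_jX+\xi_j$, with fresh $s_j$ and $\xi_j$. It is *dead* if all its $s_j$ vanish, and *alive* otherwise. By (2), any collection of probes of jointly Gaussian variables is a cluster of the model.

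Let $r$ be a large integer and put $h=(1-\gamma)^r$. A *unit* consists of a scalar factor $x\sim\mathcal N(1/2,1)$ and two probes:

| probe | probed variable | length | probability of being dead |
|---|---|---|---|
| first | $x/h^4$ | $5r$ | $h^5$ |
| second | $(x-1)/h^2$ | $3r$ | $h^3$ |

A unit usually reveals $x$ very accurately. When all its cells look like background, there are three explanations. Either $x\approx0$ and the second probe is dead, or $x\approx1$ and the first is dead, or both are dead. Up to logarithmic factors, their probabilities are $h^4h^3$, $h^2h^5$ and $h^8$. The first two are equally likely and dominate the third. Such a unit therefore hides a fair bit, and still reveals $x$ modulo one.

### 3.2 The Wrapping Block

The *wrapping block* with input $v\in\mathbb R$ consists of $M=\lceil h^{-15/2}\rceil$ independent units, with factors $x_1,\dots,x_M$, and one probe of length $r$ of $\rho/h$, where

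$$\rho=v+\sum_{c=1}^Mx_c+hg,\qquad g\sim\mathcal N(0,1). \tag{3}$$

Let $\mathsf W_v$ be the law of its $r(8M+1)$ cells. Put $U=\lfloor h^{-1/12}\rfloor$.

**Proposition 3.1** (The Block Reveals Its Input Modulo One). *The following statements hold for all sufficiently large $r$.*

*(i) There is a $\mathbb T$-valued function $\hat v$ of the cells such that $\mathbb E\|\hat v-v\|_{\mathbb T}\le h^{1/5}$ under $\mathsf W_v$, for every $v\in\mathbb R$.*

*(ii) There are $\delta\in[h,h^{1/13}]$ and probability laws $(\mathsf S_w)_{w\in\mathbb T}$ and $(\mathsf L_v)_{|v|\le U}$ such that*

$$\mathsf W_v=(1-\delta)\,\mathsf S_{v\bmod1}+\delta\,\mathsf L_v\qquad\text{for }|v|\le U. \tag{4}$$

*Both families can be sampled in expected time polynomial in $1/h$.*

The proof is in Appendix A. Identity (4) says that the block behaves as an exact reduction modulo one, except on an event whose probability does not depend on the input. Rewriting partial leakage as occasional total leakage is an idea of Duc et al. (2014). The exactness of (4) is what allows $h$ to stay fixed in Theorem 2.5.

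### 3.3 The Mixture Associated with an Integer Matrix

Let $A$ have rows $a_0,\dots,a_m\in\mathbb Z^d$. Fix an integer $\sigma\ge2$ and a rational $\alpha\in(0,1)$. Draw $u\sim\mathcal N_d(0,\sigma^2I)$ and independent standard normal $\zeta_i$. In cluster $z\in\{1,2\}$, feed the variables

$$v_i=a_i^\top u+\alpha\zeta_i+\frac{z-1}{2}\,\mathbb I(i=0),\qquad i=0,\dots,m, \tag{5}$$

to independent wrapping blocks. Every probed variable is affine in the Gaussian factors, and $z$ enters only a constant term. By (2), this defines a parameter $\theta(A)$ with a common covariance $\Sigma=I+\Lambda\Lambda^\top$. Its two means differ in $r$ coordinates.

The columns of $\Lambda$ that belong to $u$ form a matrix of squared operator norm $rh^{-2}\sigma^2\|A\|^2$. The other columns form a block-diagonal matrix whose blocks have squared Frobenius norm $O(rMh^{-8})$. Hence, for large $r$,

$$I\preceq\Sigma\preceq\big(1+h^{-16}+h^{-3}\sigma^2\|A\|^2\big)I. \tag{6}$$

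**Proposition 3.2** (Statistical Recovery of the Label). *Let $a_0,\dots,a_m$ be independent and identically distributed, with $\|a_i\|_1\le Q$. Obtain $\tilde A$ by setting some of $a_1,\dots,a_m$ to zero, by a rule that depends only on these rows and affects each with probability at most $\lambda$. For data from $\theta(\tilde A)$, there is a rule depending on $A$ whose error in either cluster, averaged over $A$, is at most*

$$12\big(2\alpha+h^{1/5}+\lambda\big)+4\sqrt{\frac{d\log\lceil Q/\alpha\rceil}{m}}. \tag{7}$$

*In particular, (7) bounds $\mathbb E R^*(\theta(\tilde A))$.*

The rule, given in Appendix A, is an exhaustive search for $u$ modulo one.

## 4 A Trigonometric Quadratic Rule

Polynomial statistics of $y$ have large variance when the means are large, because cells jump between the cluster and the background. Bounded features avoid this problem.

Consider two clusters, labelled 1 and 2. An irrelevant feature can be treated as one with rate $\gamma$, mean zero, variance one and no correlation with the others (Toussile and Fotso, 2026, Proposition 2.7(i)). This preserves the spectral bounds, so we assume that all rates equal $\gamma$.

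Put $\Delta=\mu_1-\mu_2$, and choose $t_j\in[1/2,1]$ such that

$$|e^{\mathrm it_j\Delta_j}-1|\ge\tfrac12\min(|\Delta_j|,1). \tag{8}$$

If $|\Delta_j|\le\pi$, take $t_j=1$. Otherwise, the interval $[|\Delta_j|/2,|\Delta_j|]$ contains a point at distance at least $\pi/4$ from $2\pi\mathbb Z$, which gives (8) with room for rounding.

Let $\Psi=(\cos t_jy_j,\ \sin t_jy_j)_{j\le J}\in\mathbb R^{2J}$. Its mean $n_k$ and covariance $V_k$ in cluster $k$ are explicit from the Gaussian characteristic function. With $b=n_1-n_2$, $B=V_1-V_2$ and $\bar n=(n_1+n_2)/2$, define

$$F(y)=b^\top(\Psi-\bar n)+(\Psi-\bar n)^\top B(\Psi-\bar n). \tag{9}$$

Cluster 1 wins if $F(y)>(\mathbb E_1F+\mathbb E_2F)/2$, and cluster 2 wins otherwise.

The classifier $\mathcal C_0$ returns the cluster that wins all its pairwise comparisons, or an arbitrary cluster if there is none. It uses $O(K^2J^2)$ evaluations of elementary functions and does not depend on $\kappa$. Its analysis follows the principle of the classical Feldman–Hájek theorem: the overlap of two well-conditioned Gaussian laws is governed by the Euclidean distance between their parameters.

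## 5 Discussion and Concluding Remarks

Full covariances and local relevance each admit an efficient Bayes rule. Under either assumption of Section 2.3, their combination does not. The lower bounds apply to coordinate ascent, variational approximations, Markov chain methods and trained discriminative rules, whenever they run in polynomial time. They also apply to discriminant analysis under independent cellwise contamination, at any fixed rate and with a known standard normal contaminant. An eigenvalue floor does not prevent them, since all eigenvalues in the hard instances are at least one.

**Limitations.** The lower bounds are conditional and asymptotic. They use designed covariance matrices and very large constants, and do not imply that heuristics fail on any particular data set. The classifier is fixed before the parameter is drawn, so unlimited preprocessing of one parameter is not covered. The lower bounds pass to every larger class of parameters, but Theorem 2.6 is proved only for a common activation rate. We have not optimized its exponent.

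**Perspectives.** It would be useful to know the best exponent as a function of $\kappa$, and whether Theorem 2.6 extends to rates that vary between clusters. Our hard instances have a large top eigenvalue. The case where only the smallest eigenvalue degenerates remains open.

## A Auxiliary Lemma and Proofs of Section 3

A *test* attaches the mark "accepted" or "rejected" to a random variable, using fresh randomness. It does not change the variable.

**Lemma A.1** (Three Acceptance Tests).

*(i) Let $t\sim\mathcal N(b,1)$ with $|b|\le a\le1$. There is a test whose acceptance probability is $m_a=2\int_a^\infty\phi\ge1-a$, and for which the law of $t$ given acceptance does not depend on $b$.*

*(ii) Let $Z\sim k+\mathrm{Binomial}(N,1/2)$, with $k$ an integer and $|k|\le U$. There is a test for which neither the acceptance probability nor the law of $Z$ given acceptance depends on $k$. It rejects with probability at most $4U/\sqrt N$.*

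*(iii) Let $u\sim\mathcal N(0,\sigma^2)$, with $\sigma\ge2$ an integer. There is a test that rejects with probability at most $2/\sigma$. Given acceptance, $|u|\le\sigma^2$ and $u\bmod1$ is uniform.*

*Proof.* If a density $f$ dominates $\underline f\ge0$, accept with probability $\underline f/f$. The accepted values then have sub-probability density $\underline f$.

For (i), take $\underline f(t)=\phi(|t|+a)$.

For (ii), let $\beta$ be the binomial mass function and take $\underline f(j)=\min_{|k|\le U}\beta(j-k)$. By unimodality,

$$\sum_j\big(\beta(j)-\underline f(j)\big)\le2U\sum_j|\beta(j+1)-\beta(j)|=4U\max\beta\le\frac{4U}{\sqrt N}.$$

For (iii), take $\underline f(u)=f(\lceil|u|\rceil)\,\mathbb I(|u|\le\sigma^2)$. This function is constant between consecutive integers. Its mass is at least $\mathbb P(1\le|u|\le\sigma^2)\ge1-\sigma^{-1}-\sigma^{-2}$. □

### A.1 Proof of Proposition 3.1(i)

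**Step 1: Reading a Probe.** Put $T=\log(1/h)$. The *peak* of a probe is its cell of largest absolute value. Suppose that all noises $\xi_j$ in the probe are bounded by $T$. This fails with probability smaller than any power of $h$.

If the probe is dead, its peak is bounded by $T$. If it is alive, its peak is within $3T$ of the probed variable $X$. This is clear when the peak cell is active. When it is inactive, the peak is bounded by $T$, and comparison with an active cell gives $|X|\le2T$.

**Step 2: Reading a Unit.** Let $\pi_1,\pi_2$ be the two peaks. Set $\hat x=h^4\pi_1$ if $|\pi_1|>T$, and $\hat x=1+h^2\pi_2$ otherwise. Let $e\in[-1/2,1/2)$ represent $\hat x-x$ modulo one. Discard the event, of probability $O(h^8)$, that both probes are dead or some noise exceeds $T$.

If $|\pi_1|>T$, the first probe is alive and $|e|\le3Th^4$.

If $|\pi_1|\le T$, then either the first probe is dead or $|x|\le4Th^4$. This case therefore has probability $O(Th^4)$. If the second probe is alive, $|e|\le3Th^2$. If it is dead, the first is alive, so $|x|\le4Th^4$ and $|\hat x-1|\le Th^2$. Then $|e|\le5Th^2$.

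Altogether, $\mathbb Ee^2=O(T^3h^8)$.

**Step 3: Reading the Block.** Let $\pi$ be the peak of the last probe, and set $\hat v=h\pi-\sum_c\hat x_c+M\,\mathbb Ee$. By (3),

$$\hat v-v\equiv(h\pi-\rho)+hg-\sum_{c=1}^M(e_c-\mathbb Ee)\pmod1.$$

The last probe is dead with probability $h$, and the $e_c$ are independent. Thus

$$\mathbb E\|\hat v-v\|_{\mathbb T}\le O(Th)+\sqrt{M\,\mathbb Ee^2}=O(T^{3/2}h^{1/4})\le h^{1/5}.\qquad\square$$

### A.2 Proof of Proposition 3.1(ii)

We generate the block and apply a sequence of tests.

**Step 1: Ambiguous Units.** Put $a=1/(16r)$. For one unit, consider the disjoint events

$$E_0=\{|x|\le ah^4,\ \text{second probe dead}\},\qquad E_1=\{|x-1|\le ah^2,\ \text{first probe dead}\}.$$

On either event, given $x$ and the profile, the $8r$ cells are independent normal variables with variance one and means bounded by $a$. Apply test (i) of Lemma A.1 to each cell. Also accept $x$ with probability $\phi(1)/\phi(x-1/2)\le1$.

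Call the unit *ambiguous with bit $\iota$* if $E_\iota$ occurs and all these tests accept. For $\iota=0$ and $\iota=1$, the probabilities are respectively

$$2ah^4\,\phi(1)\,h^3\,m_a^{8r}\qquad\text{and}\qquad 2ah^2\,\phi(1)\,h^5\,m_a^{8r}.$$

They are equal. Since $m_a^{8r}\ge1/2$, their sum is at least $h^7/(40r)$. Given that the unit is ambiguous, its bit is fair, $|x-\iota|\le h^2$, and its cells are independent of $(\iota,x)$.

**Step 2: A Hidden Binomial Variable.** Put $N=\lceil h^{-1/3}\rceil$, and declare failure if fewer than $N$ units are ambiguous. Their number is binomial with mean at least $h^{-1/2}/(40r)\ge2N$. By Chebyshev's inequality, this failure has probability $O(rh^{1/2})$.

Otherwise, let $\mathcal I$ index the first $N$ ambiguous units. Let $\mathcal D$ consist of all ambiguity indicators, all cells of the units, and the $x_c$ with $c\notin\mathcal I$. The law of $\mathcal D$ does not involve $v$. By Step 1, the bits $(\iota_c)_{c\in\mathcal I}$ are independent and fair given $\mathcal D$.

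Write $v=w+k$, with $w\in[0,1)$ and $k$ an integer, so that $|k|\le U$. Then

$$\rho=w+\sum_{c\notin\mathcal I}x_c+Z+ht,\qquad Z=k+\sum_{c\in\mathcal I}\iota_c,\qquad t=g+\frac1h\sum_{c\in\mathcal I}(x_c-\iota_c). \tag{10}$$

**Step 3: Removing the Integer Part.** Given all the units, $t$ is normal with variance one and mean bounded by $Nh$. Apply test (i) to $t$ with this bound, and test (ii) to $Z$. Declare failure if either rejects, and success otherwise.

Given $\mathcal D$, the sub-probability law of $(Z,t)$ on success is the product of the two minorants of Lemma A.1. Hence the total failure probability $\delta$, and the law of $(\mathcal D,Z,t)$ given success, do not depend on $v$. The last probe is generated from $\rho$ with fresh randomness. By (10), the law of the block given success therefore depends only on $w$. Call it $\mathsf S_w$, and let $\mathsf L_v$ be the law given failure. This proves (4).

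For large $r$,

$$h\le1-m_{Nh}\le\delta\le O(rh^{1/2})+Nh+4U/\sqrt N\le h^{1/13}.$$

To sample $\mathsf S_w$, repeat the procedure with input $w$ until it succeeds. To sample $\mathsf L_v$, repeat it with input $v$ until it fails. The expected number of runs is at most $1/h$. □

### A.3 Proof of Proposition 3.2

Let $\hat v_i$ be the estimate from block $i$. Consider the finite group $\mathcal G=(\lceil Q/\alpha\rceil^{-1}\mathbb Z/\mathbb Z)^d$, and let $u^*\in\mathcal G$ be nearest to $u$ modulo one. Then $\|a_i^\top(u-u^*)\|_{\mathbb T}\le\alpha$. With $\tau=2\alpha+h^{1/5}+\lambda$, Proposition 3.1(i) gives

$$\mathbb E\Big\|\hat v_i-a_i^\top u^*-\frac{z-1}2\mathbb I(i=0)\Big\|_{\mathbb T}\le\tau. \tag{11}$$

Let $\hat u$ minimize $\sum_{i=1}^m\|\hat v_i-a_i^\top u'\|_{\mathbb T}$ over $u'\in\mathcal G$. For $b\in\mathcal G$, put

$$L_m(b)=\frac1m\sum_{i=1}^m\|a_i^\top b\|_{\mathbb T},\qquad L(b)=\mathbb EL_m(b).$$

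Minimality, the triangle inequality and (11) give $\mathbb EL_m(\hat u-u^*)\le2\tau$. Hoeffding's maximal inequality gives $\mathbb E\max_{\mathcal G}(L-L_m)\le\sqrt{\log|\mathcal G|/m}$.

The row $a_0$ is independent of $(\hat u,u^*)$, so $\mathbb E\|a_0^\top(\hat u-u^*)\|_{\mathbb T}=\mathbb EL(\hat u-u^*)$. Consequently,

$$\mathbb E\Big\|\hat v_0-a_0^\top\hat u-\frac{z-1}2\Big\|_{\mathbb T}\le3\tau+\sqrt{\frac{\log|\mathcal G|}m}.$$

Return 1 if $\|\hat v_0-a_0^\top\hat u\|_{\mathbb T}<1/4$, and 2 otherwise. Markov's inequality gives (7). □

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2.3

**Step 1: The Ensemble.** Take $q$ and $\alpha$ from Assumption 2.1, with $m=d^2$ and $\sigma=d^3$. Let $h$ be the largest power of $1-\gamma$ not exceeding $d^{-120}$. Draw $d$ independent matrices as in the assumption. Concatenate the corresponding models of Section 3.3, with a common label and otherwise independent randomness.

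By (6), the dimension and the largest eigenvalue are at most $d^{C_0}$, for a constant $C_0$. Given $J$, take $d=\lfloor J^{\min(\eta,1)/C_0}\rfloor$ and pad with irrelevant features. The result is a homoscedastic ensemble in $\Theta_J(J^\eta)$.

**Step 2: The Bayes Error.** Apply Proposition 3.2 with $Q=dq$ and $\lambda=0$. For large $d$, each copy yields the label with error at most $1/10$. Given $z$, and averaging over the matrices, these $d$ errors are independent. Majority vote and Hoeffding's inequality give $\mathbb ER^*\le e^{-d/4}$.

**Step 3: Reduction Modulo One.** Replace the law of each of the $d^2$ coordinates of the vectors $u$ by its law given acceptance in Lemma A.1(iii). This costs at most $2/d$ in total variation. Except with exponentially small probability, all inputs then satisfy

$$|v_i|\le dq\sigma^2+d+1\le d^{10}\le U.$$

By (4), replacing every $\mathsf W_{v_i}$ by $\mathsf S_{v_i\bmod1}$ costs a further $O(d^3\delta)=O(d^{-6})$.

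Thus, up to a total error $O(1/d)$, each copy is obtained by applying $\mathsf S$ to the coordinates of $W+\frac{z-1}2(1,0,\dots,0)^\top$. Here $W=A\bar u+\alpha\zeta\bmod1$, with $\bar u$ uniform on $\mathbb T^d$. This map is efficient.

**Step 4: Indistinguishability.** Given a challenge $(A,W')$ from Assumption 2.1, draw $f$ uniformly on $\mathbb T^d$ and form $W'+Af$. In the first case of the assumption, this has the law of $W$ given $A$, because $b/q+f$ is uniform. In the second case, it is uniform and independent of $A$.

We may therefore replace $W$ by a uniform vector in the $d$ copies, one at a time. The success probability of an efficient classifier changes by $d^{-\omega(1)}$. After the last replacement, its input is independent of $z$. Hence $\mathbb ER\ge1/2-O(1/d)$. Any $c<\min(\eta,1)/C_0$ proves the theorem. □

### B.2 Proof of Corollary 2.4

(i) Choose two distinct positions $i,i'$ uniformly. Place the observation $y$ at position $i$, and fill the other positions with simulated labelled observations. Run the clustering algorithm. Return the label of $i'$ if $i$ and $i'$ are grouped together, and the opposite label otherwise. The success probability of this classifier is exactly the expected Rand index, so Theorem 2.3 applies. The claim on the Bayes rule is a union bound.

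(ii) For $a\ge0$,

$$\mathbb P\big(p_z(y)\le e^ap_{3-z}(y)\big)\le e^a\,\mathbb E\!\int\min(p_1,p_2)=2e^a\,\mathbb ER^*.$$

This tends to zero for $a=J^c/2$. Comparing the two approximate log-densities would thus classify with error at most $1/3+o(1)$, contradicting Theorem 2.3.

(iii) Given $(s,y)$, the posterior of $z$ is computed from two Gaussian densities. A sampler for $s$ therefore gives a sampler for $z$. An exact posterior draw of $z$ errs with probability at most $2R^*$. The approximate draw would have error at most $1/3+o(1)$, again a contradiction. □

### B.3 Proof of Theorem 2.5

Here $h$ is fixed, so a positive fraction of the blocks fail to hide their input. We show that their effect is confined to a small set of factors, and that the remaining blocks can be simulated from noisy parities. We may assume that $\varepsilon$ is rational.

**Step 1: The Ensemble and Its Bayes Error.** Let $m=Cd$. Each row $a_0,\dots,a_m$ has four *slots*, filled with independent uniform indices in $\{1,\dots,d\}$. The row is the sum of the four corresponding basis vectors.

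Obtain $\tilde A$ by setting to zero each row $i\ge1$ that contains an index occupying more than $H$ slots of rows $1,\dots,m$. By Markov's inequality, a given row is affected with probability at most $\lambda=4(1+4C)/H$. The row sums of $\tilde A$ are at most 4 and its column sums at most $H+4$. Hence $\|\tilde A\|^2\le4(H+4)$.

Choose the constants in the following order.

1. Set $\alpha=\varepsilon/100$.
2. Take an integer $C$ with $4\sqrt{\log\lceil4/\alpha\rceil/C}\le\varepsilon/4$, and then $H$ with $12\lambda\le\varepsilon/4$.
3. Set $\vartheta=\min(\varepsilon/40,\,10^{-5}C^{-2})$.
4. Take $\sigma$ and then $r$ so large that $12h^{1/5}\le\varepsilon/4$, $U\ge6\sigma^2$, and $\pi_0:=9/\sigma+\delta\le\varepsilon\vartheta/(12C)$.

Given $J$, take the largest $d$ with $(Cd+1)r(8M+1)\le J$, and pad $\theta(\tilde A)$ with irrelevant features. By (6), its spectrum is bounded independently of $J$. Its means differ in $r$ coordinates, and Proposition 3.2 gives $\mathbb ER^*\le\varepsilon$.

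Data from $\theta(\tilde A)$ can be generated from $A$ and data from $\theta(A)$, by redrawing the blocks of the zeroed rows. It thus suffices to prove the lower bound for classifiers that receive $A$ and data from $\theta(A)$.

**Step 2: Bad Rows.** Apply Lemma A.1(iii) to every $u_j$, and give each row an independent $\mathrm{Bernoulli}(\delta)$ coin. Suppose that row $i$ involves no rejected factor and that $|\alpha\zeta_i|\le\sigma$. Then $|v_i|\le4\sigma^2+\sigma+1/2\le U$. In this case, generate its block from $\mathsf L_{v_i}$ if the coin equals one, and from $\mathsf S_{v_i\bmod1}$ otherwise. Generate all other blocks from $\mathsf W_{v_i}$. By (4), the data have exactly the required law.

Call a row *bad* if it involves a rejected factor, has $|\alpha\zeta_i|>\sigma$, or has its coin equal to one. Each row is bad with probability at most $8/\sigma+\sigma^{-2}+\delta\le\pi_0$.

**Step 3: The Exposed Factors.** Declare the bad rows among $1,\dots,m$ *closed*, and the others *open*. Let $\mathcal E_0$ contain the indices of the rejected factors and all indices in closed rows. Start from $\mathcal E=\mathcal E_0$. While some open row has at least two slots in $\mathcal E$, close the first such row and add its indices to $\mathcal E$. Each step adds at most two indices.

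Put $\ell=\lceil\vartheta d\rceil$. Since $\mathbb E|\mathcal E_0|\le5Cd\pi_0$, we have $\mathbb P(|\mathcal E_0|>\ell)\le5C\pi_0/\vartheta$. If $|\mathcal E_0|\le\ell$ and the process lasts $2\ell$ steps, then some set of $5\ell$ indices contains all slots of $2\ell$ rows. The probability of this event is at most

$$\binom d{5\ell}\binom{Cd}{2\ell}\Big(\frac{5\ell}d\Big)^{8\ell}\le\Big(\frac{125\,e^7C^2\,\ell}{4d}\Big)^{\ell}\le2^{-\ell}$$

for large $d$.

Let $\Omega$ be the event that the final set satisfies $|\mathcal E|\le5\ell$, and that row 0 is not bad and has no slot in $\mathcal E$. The slots of row 0 are independent of $\mathcal E$. Therefore

$$\mathbb P(\Omega^c)\le5C\pi_0/\vartheta+\pi_0+20\vartheta+o(1)\le\varepsilon+o(1). \tag{12}$$

On $\Omega$, we count row 0 as open. Every open row then has three or four slots outside $\mathcal E$, which we call *hidden*.

**Step 4: The Conditional Law of the Open Rows.** On $\Omega$, let the history $\mathcal H$ record:

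- the outcomes of all factor tests, coins and comparisons $|\alpha\zeta_i|\le\sigma$;
- the set $\mathcal E$ and the values $(u_j)_{j\in\mathcal E}$;
- the closed rows, with their indices and blocks;
- the position and content of each slot of an open row that lies in $\mathcal E$.

Both $\Omega$ and $\mathcal H$ are independent of $z$. Changing the hidden slots to any other indices outside $\mathcal E$ leaves the process of Step 3 unchanged, because all its intermediate sets lie in $\mathcal E$. Closed blocks involve only factors in $\mathcal E$.

Given $\mathcal H$, the following variables are therefore mutually independent:

- the hidden slots, uniform on the complement of $\mathcal E$;
- the $u_j\bmod1$ for $j\notin\mathcal E$, uniform on $\mathbb T$;
- the noises $\alpha\zeta_i$ of open rows, with law $\mathcal N(0,\alpha^2)$ conditioned on $[-\sigma,\sigma]$.

The open blocks are drawn from $\mathsf S_{v_i\bmod1}$.

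**Step 5: Extracting Parities.** For $j\notin\mathcal E$, write $u_j\equiv f_j+b_j/2\pmod 1$. Here $f_j$ is uniform on $[0,1/2)$ and $b_j$ is an independent fair bit.

The noise of an open row, modulo one, has an explicit density $\nu$ that is bounded above and away from zero. Fix a rational $p\in(0,1/2)$ so small that $p'=2p(1-p)\le\inf\nu/(4\sup\nu)$. Then

$$\nu'(t)=\frac{(1-p')\nu(t)-p'\nu(t+1/2)}{1-2p'}$$

is a bounded density, and $\nu(t)=(1-p')\nu'(t)+p'\nu'(t+1/2)$. The noise can thus be written as $\chi_i+e_i/2$, with independent $\chi_i\sim\nu'$ and $e_i\sim\mathrm{Bernoulli}(p')$.

For an open row, with sums taken over its slots,

$$v_i\equiv\sum_{\text{in }\mathcal E}u_j+\sum_{\text{hidden}}f_j+\chi_i+\frac12\Big(e_i\oplus\bigoplus_{\text{hidden}}b_j\Big)+\frac{z-1}2\,\mathbb I(i=0)\pmod1. \tag{13}$$

Given $\mathcal H$ and $z$, we can therefore generate $(A,y)$ efficiently from one random noisy parity equation per open row. The equation supplies the hidden slots and the bit in parentheses in (13). These equations have three or four terms, noise rate $p'$, and $d'=d-|\mathcal E|\ge d/2$ unknowns.

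If their right-hand sides are replaced by independent fair bits, the bit of row 0 absorbs the last term of (13). The pair $(A,y)$ is then independent of $z$.

**Step 6: Reduction from Three-Term Equations.** Take $3(m+1)+d'\le(6C+2)d'$ equations from Assumption 2.2, in $d'$ unknowns and with noise rate $p$. Flip the right-hand sides of the first $m+1$ independently with probability $p$. This gives three-term equations with noise rate $p'$.

Pair the remaining equations according to their first index, without inspecting anything else. At most $d'$ stay unpaired, so there are at least $m+1$ pairs. Adding the two equations of a pair cancels the common unknown. The result is a four-term equation with independent uniform indices and noise rate $p'$. Both operations map independent uniform right-hand sides to independent uniform right-hand sides.

Suppose that, for infinitely many $d$, an efficient classifier had success probability given $\Omega$ exceeding $1/2$ by a constant. For each such $d$, fix a history for which the same holds. Draw $z$, perform the simulation above, and check whether the classifier returns $z$. This is a polynomial-size test with constant advantage for infinitely many $d'$, contrary to Assumption 2.2.

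By (12), it follows that $\mathbb ER\ge(1-\varepsilon)/2-o(1)\ge1/2-\varepsilon$ for large $J$. □

## C Proofs of the Upper Bound and of the Dichotomy

### C.1 Proof of Theorem 2.6

Constants in this proof depend only on $(\gamma,\kappa)$. For a pair of clusters, in the notation of Section 4, put

$$D^2=\sum_j\min(\Delta_j^2,1)+\|\Sigma_1-\Sigma_2\|_F^2,\qquad G^2=\|b\|^2+\|B\|_F^2.$$

Expanding (9) gives $\mathbb E_1F-\mathbb E_2F=G^2$.

**Step 1: A Lower Bound on the Overlap.** Let $\mathcal J=\{j:|\Delta_j|>1\}$, so that $|\mathcal J|\le D^2$. In both clusters, all cells of $\mathcal J$ are inactive with probability $(1-\gamma)^{|\mathcal J|}$. On this event, $y$ is obtained from $x_{\mathcal J^c}$ by a random map that does not depend on the cluster.

Restrict the parameters to $\mathcal J^c$. The eigenvalues $\lambda_i$ of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$ lie in $[\kappa^{-2},\kappa^2]$, and $\sum_i(\lambda_i-1)^2\le\kappa^2D^2$. The divergence between the two laws of $x_{\mathcal J^c}$ is therefore

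$$\mathrm{KL}=\frac12\Delta^\top\Sigma_2^{-1}\Delta+\frac12\sum_i(\lambda_i-1-\log\lambda_i)\le CD^2.$$

Any two densities satisfy $\int\min(p,q)\ge\frac12e^{-\mathrm{KL}(p,q)}$ (Tsybakov, 2009, Lemma 2.6), and a common random map can only increase this overlap. Hence

$$\int\min(p_1,p_2)\ge\tfrac12e^{-C_1D^2}. \tag{14}$$

**Step 2: The Features Retain the Separation.** Put $m_{k,j}=\exp(\mathrm it_j\mu_{k,j}-t_j^2\Sigma_{k,jj}/2)$ and $\delta_j=|m_{1,j}-m_{2,j}|$. Then $\|b\|^2=\gamma^2\sum_j\delta_j^2$, and $|m_{k,j}|\in[e^{-\kappa/2},1]$. By (8),

$$\begin{aligned}\delta_j^2&=\big(|m_{1,j}|-|m_{2,j}|\big)^2+|m_{1,j}m_{2,j}|\,|e^{\mathrm it_j\Delta_j}-1|^2\\&\ge c\big[(\Sigma_{1,jj}-\Sigma_{2,jj})^2+\min(\Delta_j^2,1)\big].\end{aligned} \tag{15}$$

The cells are independent given $x$. For $j\ne l$, the Hermitian covariance of $e^{\mathrm it_jy_j}$ and $e^{\mathrm it_ly_l}$ in cluster $k$ is thus

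$$\Gamma_{k,jl}=\gamma^2\,m_{k,j}\,\overline{m_{k,l}}\,\big(e^{t_jt_l\Sigma_{k,jl}}-1\big).$$

It is a combination of four entries of $V_k$ with coefficients of modulus one, so $\sum_{j\ne l}|\Gamma_{1,jl}-\Gamma_{2,jl}|^2\le4\|B\|_F^2$. Since $|\Sigma_{k,jl}|\le\kappa$ and $t_jt_l\in[1/4,1]$, the displayed formula gives

$$|\Sigma_{1,jl}-\Sigma_{2,jl}|\le C\big(|\Gamma_{1,jl}-\Gamma_{2,jl}|+|\Sigma_{2,jl}|(\delta_j+\delta_l)\big).$$

Square and sum, using $\sum_l\Sigma_{2,jl}^2\le\kappa^2$. Together with (15), this yields $D^2\le CG^2$.

**Step 3: Concentration.** A random vector $X$ has *convex concentration with constant $L$* if

$$\mathbb P\big(|\varphi(X)-\mathbb E\varphi(X)|\ge t\big)\le2e^{-t^2/L^2}$$

for all $t>0$ and every convex 1-Lipschitz function $\varphi$. For such a centered vector, Adamczak (2015) proves that, with a universal constant $c_0$,

$$\mathbb P\big(|X^\top BX-\mathbb EX^\top BX|\ge t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{L^4\|B\|_F^2},\frac t{L^2\|B\|}\Big\}\Big). \tag{16}$$

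The vector $\Psi$ has convex concentration with $L=O(\sqrt\kappa)$. To see this, write its $j$th pair as $s_je^{\mathrm it_jx_j}+(1-s_j)e^{\mathrm it_jw_j}$. Given $(x,w)$, the quantity $\varphi(\Psi)$ is a convex 2-Lipschitz function of $s\in[0,1]^J$. By Talagrand's inequality, it is sub-Gaussian about its conditional mean, with a universal constant. That conditional mean is $\sqrt\kappa$-Lipschitz in the standard Gaussian vector generating $(x,w)$, so Gaussian concentration completes the argument. Both inequalities can be found in Boucheron et al. (2013).

Linear functions $\varphi$ show that $\|V_k\|\le C$, and hence $\|B\|\le C$. In cluster $k$, with $X=\Psi-n_k$,

$$F-\mathbb E_kF=(b\pm Bb)^\top X+\big(X^\top BX-\mathbb E_kX^\top BX\big).$$

Here $\|b\pm Bb\|\le CG$ and $\|B\|_F\le G$. Convex concentration, (16) and Step 2 give

$$\mathbb P_k\big(|F-\mathbb E_kF|\ge G^2/4\big)\le4e^{-cG^2}\le4e^{-c_1D^2}. \tag{17}$$

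We may take $c\le1$, so that the bound is trivial for $G\le1$. For $G>1$, the threshold is at distance $G^2/2$ from both means. Thus (17) bounds the error of the comparison, even if it is computed with an absolute error of $1/4$.

**Step 4: Conclusion.** For every pair of clusters, (14) gives

$$R^*\ge\frac1K\int\min(p_1,p_2)\ge\frac1{2K}e^{-C_1D^2}.$$

With $c=\min(1,c_1/C_1)$, each comparison involving the true cluster is therefore lost with probability at most $4(2KR^*)^c$. A union bound over the $K-1$ competitors gives $R\le8K^2(R^*)^c$. □

### C.2 Proof of Theorem 2.7

Part (i) follows from Theorem 2.6.

For part (ii), fix an efficient classifier $\mathcal C$. For each integer $l\ge5$, apply Theorem 2.5 with $\varepsilon=l^{-2}$. Since $\kappa_J\to\infty$, there is $J_l$ such that, for all $J\ge J_l$, the ensemble lies in $\Theta_J(\kappa_J)$ and satisfies both bounds of that theorem.

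By Markov's inequality, $\mathbb P(R^*>1/l)\le1/l$. Hence

$$\mathbb E\big[R\;\mathbb I(R^*\le1/l)\big]\ge\tfrac12-\tfrac2l.$$

For each $J\ge J_l$, some parameter in $\Theta_J(\kappa_J)$ therefore has $R^*\le1/l$ and $R\ge1/2-2/l$. Take the $J_l$ increasing, and use such a parameter for $J_l\le J<J_{l+1}$. This gives the required sequence. □
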